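# Worst-Case Complexity of Dual Active-Set Methods Under the Best Offline Ordering of the Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact certification computes offline the largest number of iterations that a dual active-set solver takes on a parametric quadratic program (QP). It can therefore be used to tune the rule that selects violated constraints. This paper determines how low such tuning can bring the certified number. We consider feasible, strictly convex QPs with $m$ constraints, solved in exact arithmetic by the Goldfarb–Idnani method with the first-violated rule and the best constraint ordering for the problem at hand. Without parameters, $m$ iterations suffice. With any fixed positive number of parameters, the worst case over all problems is $2^{\Theta(m/\log m)}$. With $m$ parameters, it is $2^{\Theta(m)}$. A random ordering attains the subexponential upper bound with high probability, for all parameter values at once. The matching lower bound needs one scalar parameter. It holds for every rule that scores each constraint by a fixed nondecreasing function of its own violation, which includes the most-violated rule under every row scaling.**

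***Index Terms*—Active-set methods, complexity certification, constraint selection rules, model predictive control (MPC), parametric quadratic programming.**

## I. Introduction

A linear model predictive controller solves at each sampling instant a quadratic program (QP) from a family that is known in advance. The matrices are fixed, and only a vector of parameters changes online [1]. Cimini and Bemporad [2] used this fact to compute the exact worst-case number of iterations $N_{\max}$ of the Goldfarb–Idnani (GI) dual active-set method [3]. Their approach has been extended to other active-set solvers [4] and to execution time [5].

Certification is also a design tool. The GI method may add any violated constraint, and [2, Sec. V-B] proposes to certify several selection rules and keep the best. The two rules studied there already span a large design space, since the first-violated rule depends on the order of the constraints and the most-violated rule on their scaling. This paper asks what the best design can guarantee. *If the rule is chosen with full knowledge of the parametric QP and unlimited offline effort, how large can $N_{\max}$ still be?*

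Classical worst-case examples do not answer this question, because they fix the rule before building the problem. This is true of the exponential examples for the simplex method [6], [7] and for Wolfe's method [8], [9], and of the recent bounds for classes of pivot rules in [10]. Closer in spirit are [11], [12], which address the freedom to choose the projection in the shadow-vertex rule. For the GI method, no single QP can give a lower bound, since some ordering always solves it without dropping a constraint. The difficulty is that one rule must serve all parameter values.

Known subexponential upper bounds do not answer the question either. Those of [13], [14] concern expected values and require fresh random choices during the run. The analogue of a fixed random ordering is the Random-Bland rule of linear programming. Friedmann, Hansen, and Zwick [15] proved a $2^{\tilde\Omega(\sqrt m)}$ lower bound for it and noted that no subexponential upper bound was known.

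Let $C(m,n_\theta)$ be the worst value of $N_{\max}$ under the best ordering, over all feasible, strictly convex problems with $m$ constraints and $n_\theta$ parameters. We prove that

$$
C(m,0)\le m,\qquad C(m,n_\theta)=2^{\Theta(m/\log m)}\ \text{ for each fixed } n_\theta\ge1,\qquad C(m,m)=2^{\Theta(m)}. \tag{1}
$$

The middle regime is the one met when the horizon of an MPC problem grows while the parameter vector keeps its size. A bad ordering can cost $2^{\Omega(m)}$ iterations, so in this regime tuning saves exactly a logarithmic factor in the worst-case exponent. The lower bound for one parameter also covers row scalings. It persists if the controller stores up to $2^{cm/\log m}$ rules, warm starts, or explicit regions, for a constant $c>0$. It therefore limits the partial enumeration scheme of [2, Sec. V-D] as well.

Several ingredients are borrowed. Ranking constraints by the optimal cost left after their removal comes from [13], [14], and fixing one random choice for all inputs follows Adleman [16]. The slow QP of Section V-A is a counter in the tradition of [6], [17]. Parametric programs with exponentially many pieces on a line go back to [17], [18]. The new steps are a description of a long run by $O(m)$ bits, and a construction that lets one scalar permute the constraints however the solver selects them.

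The results are asymptotic and assume exact arithmetic. The upper bound has large constants, and the hard problems are badly scaled and do not come from a particular plant. They describe what tuning can guarantee in general, and do not replace the certification of a given controller.

Section II states the parametric problem, and Section III describes the solver and the selection rules. Section IV proves the upper bound and Section V the lower bounds. Section VI draws conclusions.

## II. Parametric QP Problem

We consider

$$
\min_z\ f(z)\triangleq\tfrac12 z'Hz+\theta'F'z\qquad \text{s.t.}\quad g(z)\triangleq Gz-W\theta-w\le0, \tag{2}
$$

where $z\in\mathbb R^n$, $H$ is symmetric and positive definite, $G$ has $m$ rows, and $\theta$ belongs to a bounded polyhedron $\Theta\subset\mathbb R^{n_\theta}$. We call the problem *feasible* if it is feasible for every $\theta\in\Theta$. A translation of $z$ moves any linear term of the cost into the right-hand side, so we freely use costs with a constant linear term.

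We write $[i]=\{1,\dots,i\}$, denote cardinality by $\#$, and denote a vector of ones by $\mathbf 1$. We abbreviate $\mathcal S\setminus\{j\}$ to $\mathcal S\setminus j$. Logarithms are in base two.

## III. Active-Set Solvers and Selection Rules

### A. Preliminaries

Fix $\theta$. If $\mathcal A\subseteq[m]$ and $G_{\mathcal A}$ has full row rank, let $z(\mathcal A)$ minimize $f$ subject to $g_{\mathcal A}(z)=0$.

*Definition 1:* Such a set $\mathcal A$ is a *basis* if the multipliers at $z(\mathcal A)$ are nonnegative. Its *cost* is $f(\mathcal A)=f(z(\mathcal A))$.

The empty set is a basis. By the optimality conditions, every basis satisfies

$$
g_{\mathcal A}(z)\le0\ \Longrightarrow\ f(z)\ge f(\mathcal A),\quad\text{with equality only for } z=z(\mathcal A). \tag{3}
$$

*Definition 2:* A *path* is a sequence of bases $\mathcal A_0,\dots,\mathcal A_N$ such that, for each $t<N$, some constraint $p_t$ is violated at $z(\mathcal A_t)$ and

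$$
p_t\in\mathcal A_{t+1}\subseteq\mathcal A_t\cup\{p_t\},\qquad f(\mathcal A_{t+1})>f(\mathcal A_t). \tag{4}
$$

Step $t$ *adds* $p_t$ and *drops* $\mathcal A_t\setminus\mathcal A_{t+1}$. The path is *complete* if $z(\mathcal A_N)$ is feasible.

### B. Goldfarb–Idnani Algorithm

An iteration of the GI method selects a violated constraint and raises its multiplier until the constraint becomes active. Meanwhile it maintains stationarity and keeps the constraints of the working set active. A constraint is dropped only when its multiplier is decreasing and reaches zero, and it does not return within the same iteration.

The working sets at the ends of the iterations form a path [3]. The path is complete if the QP is feasible. Otherwise, one further iteration detects infeasibility. Unless stated otherwise, the solver starts from the empty basis. As in [2], $N_{\max}$ is the largest number of iterations over $\theta\in\Theta$.

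### C. Selection Rules

*Definition 3:* A *static rule* is given by nondecreasing functions $\varphi_1,\dots,\varphi_m:(0,\infty)\to\mathbb R$. It selects the violated constraint with the largest score $\varphi_i(g_i(z))$, breaking ties by smallest index.

Constant scores give the first-violated rule under any ordering. Linear scores give the most-violated rule under any scaling. With $n$ unrestricted, define

$$
C(m,n_\theta)=\max_{\text{feasible problems (2)}}\ \ \min_{\text{orderings}}\ N_{\max}.
$$

The following elementary fact settles the case without parameters.

**Proposition III.1.** For each single $\theta$ at which (2) is feasible, some ordering makes the first-violated rule terminate in at most $\min\{m,n\}$ iterations.

*Proof:* Let $\mathcal A\neq\emptyset$ be a basis with positive multipliers. The dual function $d(\pi)=\min_z\{f(z)+\pi'g_{\mathcal A}(z)\}$ is a strictly concave quadratic with a positive maximizer. Let $\bar\pi$ maximize $d$ on the boundary of the nonnegative orthant.

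The convex set $\{d>d(\bar\pi)\}$ contains the maximizer and misses that boundary, so it lies in the open orthant. Hence $\bar\pi_i=0$ forces $\nabla d(\bar\pi)$ to be a positive multiple of the $i$th unit vector. Exactly one component $i$ of $\bar\pi$ therefore vanishes. It follows that $\mathcal A\setminus i$ is a basis with positive multipliers at which $i$ is violated.

Apply this repeatedly to an optimal basis from which the constraints with zero multiplier have been deleted. This lists its elements as $i_1,\dots,i_s$ so that each prefix is a basis with positive multipliers and violates the next element. Put them first, in this order. The solver selects them in turn, and no multiplier reaches zero between two consecutive prefixes. ∎

## IV. Complexity Analysis of a Random Ordering

The difficulty in analyzing a random ordering is that the constraints dropped along a path depend on the whole ordering. We extract from every path a short record of the relevant drops. We then show that a fixed record of a long path is compatible with very few orderings.

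### A. Record of a Path

Let $m\ge2$. Fix $\theta$, an ordering, and a path generated by the first-violated rule from any basis. In this subsection constraints are named by their positions in the ordering. Define

$$
V(\mathcal S)=\max\{f(\mathcal A):\ \mathcal A\subseteq\mathcal S\text{ is a basis}\},
$$

which is nondecreasing in $\mathcal S$.

A *window* is a set $\mathcal T=\{a,\dots,b\}\subseteq\{0,\dots,N\}$, and its steps are $a,\dots,b-1$. It is an *$i$-window* if $p_t\le i$ at all its steps.

**Lemma IV.1.** If $p_t=i$, then

$$
f(\mathcal A_t)=V([i-1]\cup\mathcal A_t). \tag{5}
$$

An $i$-window has at most one step that adds $i$, and at most $2^i$ elements.

*Proof:* The point $z(\mathcal A_t)$ satisfies all constraints in $[i-1]\cup\mathcal A_t$, so (5) follows from (3). If steps $t<t'$ of an $i$-window both added $i$, then $\mathcal A_{t'}\subseteq[i-1]\cup\mathcal A_t$. By (5), this would give $f(\mathcal A_{t'})\le f(\mathcal A_t)$, contradicting (4). Thus an $i$-window is a union of at most two $(i-1)$-windows. A $0$-window has one element. ∎

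Algorithm 1 is used only in the analysis.

> **Algorithm 1: Record of a Path.**
>
> Set $\mathcal T\leftarrow\{0,\dots,N\}$ and $\tau\leftarrow-\infty$. For $i=m,m-1,\dots,\lfloor m^{3/4}\rfloor+1$:
>
> 1. If no step of $\mathcal T$ adds $i$, go to the next $i$. Otherwise let $t$ be that step, $\mathcal T^-=\{u\in\mathcal T:u\le t\}$, and $\mathcal T^+=\mathcal T\setminus\mathcal T^-$.
> 2. If $\#\mathcal T^+\le\#\mathcal T/m$, set $\mathcal T\leftarrow\mathcal T^-$ and go to the next $i$.
> 3. Let $X=\mathcal A_t\setminus[i]$, $\mathcal S=[i]\cup X$, and
> $$P=\{j>i:\ j\text{ is dropped at a step of }\mathcal T\},$$
> $$J=\{j\le i:\ \tau<V(\mathcal S\setminus j)\le V(\mathcal S\setminus i)\}.$$
> 4. Append the entry $(i,X,\text{label})$ to the record. The label is *jump* if $\#J>\sqrt m$. Otherwise it is *left* if $\#\mathcal T^->\#\mathcal T^+$, and *right* if not.
> 5. If the label is *left*, set $\mathcal T\leftarrow\mathcal T^-$. Otherwise set $\mathcal T\leftarrow\mathcal T^+$ and $\tau\leftarrow V(\mathcal S\setminus i)$.
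> 6. Replace $\mathcal T$ by a subwindow of at least half its size in which at most $\#P/2$ elements of $P$ are dropped.

By (5), $V(\mathcal S\setminus i)=f(\mathcal A_t)$ in Step 3. It follows by induction that, at the start of pass $i$, $\mathcal T$ is an $i$-window and all its bases cost more than $\tau$. In particular, $i\in J$, and $\tau$ never decreases.

Step 6 is always possible. Each element of $P$ is dropped at most once in $\mathcal T$, because it is never added there. If any are dropped, split $\mathcal T$ at a median of their dropping steps and keep the larger part. The median step itself is a step of neither part.

We call the entries labeled *left* or *right* *rare*.

**Lemma IV.2.** If the record has $L$ rare entries, then

$$
N+1\le 4^{L+1}(2m)^{\sqrt m}\,2^{m^{3/4}}. \tag{6}
$$

*Proof:* Consider a jump with data $i,t,\mathcal S,J$, and a later entry with data $\mathcal S',\tau',J'$. The later entry comes from a step after $t$ in the same $i$-window, so $\mathcal S'\subseteq\mathcal S$. For $j\in J$,

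$$
V(\mathcal S'\setminus j)\le V(\mathcal S\setminus j)\le V(\mathcal S\setminus i)\le\tau',
$$

and so $j\notin J'$. The sets $J$ of different jumps are thus disjoint, and there are at most $\sqrt m$ jumps.

All executions of Step 2 together retain a fraction at least $(1-1/m)^m\ge1/4$ of the window. A rare entry retains at least $1/4$, and a jump at least $1/(2m)$. The final window has at most $2^{m^{3/4}}$ elements by Lemma IV.1. ∎

**Lemma IV.3.** All records belong to a set that depends only on $m$ and has at most $2^{8m}$ elements.

*Proof:* Let $i_s,X_s,P_s$ be the data of the $s$th entry, and put $i_0=m$, $X_0=P_0=\emptyset$. There are at most $4^m$ choices of positions and labels. Define

$$
D_s=P_{s-1}\cup\{i_s+1,\dots,i_{s-1}\}.
$$

A position $j>i_s$ outside $D_s$ is neither added nor dropped in the window from which entry $s-1$ was made. That window contains all later windows. Hence $j\notin P_s$, and $j\in X_s$ if and only if $j\in X_{s-1}$. The pair $(X_s,P_s)$ is therefore determined by the previous pair and two bits for each element of $D_s$.

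Step 6 gives

$$
\#P_s\le\tfrac12\#P_{s-1}+i_{s-1}-i_s .
$$

Summing yields $\sum_s\#P_s\le2m$, and hence $\sum_s\#D_s\le3m$. Given the positions and labels, all sets $X_s$ can be decoded from $6m$ bits. ∎

### B. One Ordering for All Parameters

We use the following form of Warren's theorem [19], [20, Prop. 5.5]. If $s\ge p\ge1$, then $s$ real polynomials of degree at most $d$ in $p$ variables realize at most $(8eds/p)^p$ sign vectors in $\{-,0,+\}^s$.

**Theorem IV.4.** Order the $m\ge2$ constraints of (2) uniformly at random. With probability at least $1-2^{-m}$, the following holds for all $\theta\in\mathbb R^{n_\theta}$ and all starting bases: the GI method with the first-violated rule takes at most

$$
4^{\bar L+1}(2m)^{\sqrt m}\,2^{m^{3/4}},\qquad \bar L=\frac{4\,(9m+(2m+7)n_\theta)}{\log m}, \tag{7}
$$

iterations. In particular, $C(m,n_\theta)\le2^{O((n_\theta+1)m/\log m)}$.

*Proof:* Let $\sigma(i)$ be the constraint in position $i$, and regard $V$ as a function of sets of constraints. Fix $\theta$ and a record with entries $(i_s,X_s,\text{label}_s)$. For any ordering $\sigma$, define

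$$
\mathcal S_s=\sigma([i_s]\cup X_s),\qquad v_s=V(\mathcal S_s\setminus\sigma(i_s)).
$$

Put $\tau_1=-\infty$. Let $\tau_{s+1}=\tau_s$ after a *left* entry, and $\tau_{s+1}=v_s$ otherwise. If a path under $\sigma$ has this record, then at each rare entry the following event occurs:

$$
\mathcal E_s:\qquad v_s>\tau_s\quad\text{and}\quad\#\{c\in\sigma([i_s]):\ \tau_s<V(\mathcal S_s\setminus c)\le v_s\}\le\sqrt m .
$$

Condition on $\sigma(i_s+1),\dots,\sigma(m)$. This fixes $\mathcal S_s$, $\tau_s$, the set $\sigma([i_s])$, and all earlier events. The constraint $\sigma(i_s)$ is uniform among $i_s>m^{3/4}$ candidates.

At most $\sqrt m$ candidates make $\mathcal E_s$ true. Indeed, all of them are counted in the set associated with the one for which $v_s$ is largest. The conditional probability of $\mathcal E_s$ is thus at most $m^{-1/4}$. For a record with $L$ rare entries, all the events occur with probability at most $m^{-L/4}$.

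These events depend on $\theta$ only through which sets are bases and how their costs compare. Multipliers are affine in $\theta$, and costs are quadratic. This information is therefore determined by the signs of at most $m2^m+4^m\le2\cdot4^m$ polynomials of degree at most two. Warren's theorem, with polynomials repeated if necessary, bounds the number of cases by

$$
(32e\,4^m)^{n_\theta}\le2^{(2m+7)n_\theta}.
$$

By Lemma IV.3, the probability that some path for some $\theta$ has at least $\bar L$ rare entries is at most

$$
2^{(2m+7)n_\theta}\,2^{8m}\,m^{-\bar L/4}=2^{-m}.
$$

Otherwise Lemma IV.2 gives (7), since the solver takes at most $N+1$ iterations. ∎

*Remark 1:* For a single problem, the argument uses only (4), (5), and the monotonicity of $V$. It therefore applies to the primal simplex method on a nondegenerate, bounded linear program in standard maximization form with $m$ variables. One takes feasible bases as bases, with $V=-\infty$ on sets containing none. Since no path has more than $2^m$ bases, Random-Bland takes $2^{O(m/\log m)}$ pivots in expectation on such programs.

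## V. Limits of Offline Tuning

We first build a QP that is slow under one ordering. We then add variables that allow the right-hand side to permute its constraints. Finally, we encode the permutation in a scalar.

### A. A Slow QP

For $k\ge1$ and $\delta>0$, let $y=(\xi,s^a_1,s^b_1,\dots,s^a_k,s^b_k)$. Consider the cost

$$
\tfrac\delta2\|y\|^2+\tfrac12\xi+\sum_{\ell=1}^k2^\ell(s^a_\ell+s^b_\ell) \tag{8a}
$$

with the following constraints for each level $\ell\in[k]$:

$$
\begin{aligned}
a_\ell&:\ \ell-\xi-s^a_\ell\le0, &\qquad \bar a_\ell&:\ -s^a_\ell\le0,\\
b_\ell&:\ \ell+\xi-s^b_\ell\le0, &\qquad \bar b_\ell&:\ -s^b_\ell\le0.
\end{aligned} \tag{8b}
$$

We call $a_\ell,b_\ell$ *hinges*, with *arguments* $\ell-\xi$ and $\ell+\xi$. We call $\bar a_\ell,\bar b_\ell$ their *sign constraints*.

**Lemma V.1.** Let $\delta$ be sufficiently small, depending only on $k$. List the sign constraints first, in any order, followed by $a_1,b_1,\dots,a_k,b_k$. Every complete path of (8) that starts from $\emptyset$ and always adds the first violated constraint has at least $2^k$ steps.

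*Proof:* We first describe the bases. For $\delta=0$, stationarity says that the multipliers $\pi$ of a level-$\ell$ hinge and of its sign constraint add up to $2^\ell$, and that

$$
\sum_\ell\pi(a_\ell)-\sum_\ell\pi(b_\ell)=\tfrac12. \tag{9}
$$

Some hinge multiplier is then not an integer, so at least $2k+1$ multipliers are nonzero. The linear cost is therefore unbounded below subject to any $2k$ constraints, and the corresponding QP values tend to $-\infty$ as $\delta\to0$.

An independent set of $2k+1$ constraints determines $y$ regardless of $\delta$, and its multipliers at $\delta=0$ are nonzero. Choose $\delta$ so small that they keep their signs, and that every basis of size $2k+1$ costs more than every smaller basis. Once a path reaches size $2k+1$, it keeps that size.

In a basis of this size, exactly one hinge appears together with its sign constraint. We call it *partial*. Every other hinge is either *full*, meaning that it is in the basis, or *empty*, meaning that only its sign constraint is. We have $\xi=\ell$ if $a_\ell$ is partial and $\xi=-\ell$ if $b_\ell$ is partial. The violated constraints are the empty hinges with positive argument and the sign constraints of full hinges with negative argument.

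From now on $\pi$ denotes multipliers at $\delta=0$. The nonnegative multipliers supported on $\mathcal A_t\cup\{p_t\}$ form a segment, whose endpoints are the only two bases of size $2k+1$ in that set. Each step is thus determined. The multiplier of the hinge associated with $p_t$ leaves its bound, and the partial hinge compensates according to (9). The step ends when one of the two becomes full or empty.

Now consider the start of the path. When no sign constraint is violated for the first time, we have $s=0$ and $\xi=-1/(2\delta)$, so $a_1$ is added. Until the next time no sign constraint is violated, only sign constraints are added, and $a_1$ stays by (3) and (4). At that time the iterate is optimal for $a_1$ and all sign constraints. These form a basis with positive multipliers, so this is the current basis. In it, $a_1$ is partial and all other hinges are empty.

We prove the following claim by induction on $\ell$. Suppose that $a_1$ is partial, the other hinges of levels up to $\ell$ are empty, and on each higher level both hinges are empty or both are full. Then, after at least $2^\ell-1$ steps, $b_1$ is partial, the other hinges of levels up to $\ell$ are full, and the higher levels are unchanged.

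For $\ell=1$, the path adds $b_1$. This fills $a_1$ and leaves $\pi(b_1)=3/2$.

For $\ell\ge2$, first apply the claim for $\ell-1$. The path then continues as follows. Higher levels have positive arguments throughout, so their sign constraints are not violated.

1. It adds $a_\ell$. This fills $b_1$ and gives $\pi(a_\ell)=1/2$ and $\xi=\ell$.
2. It adds $\bar a_1,\dots,\bar a_{\ell-1}$ in some order. These hinges become empty, and $\pi(a_\ell)$ rises to $2^\ell-3/2$.
3. It adds $b_\ell$. This fills $a_\ell$ and gives $\pi(b_\ell)=3/2$ and $\xi=-\ell$.
4. It adds $\bar b_1,\dots,\bar b_{\ell-1}$ in some order. These hinges become empty, and $\pi(b_\ell)$ rises to $2^\ell-1/2$.
5. It adds $a_1$. This fills $b_\ell$ and leaves $a_1$ partial.

The claim for $\ell-1$ now applies a second time, which completes the induction. Taking $\ell=k$ and counting the initial steps proves the lemma. ∎

### B. Simple Numerical Example

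Table I shows the path for $k=2$, starting from the first basis of size five. The last two rows repeat the first two on level 1.

**TABLE I.** Path of problem (8) for $k=2$, with multipliers in the limit $\delta\to0$.

| Added | $\pi(a_1)$ | $\pi(b_1)$ | $\pi(a_2)$ | $\pi(b_2)$ | $\xi$ |
|---|---|---|---|---|---|
| $a_1$ | 1/2 | 0 | 0 | 0 | 1 |
| $b_1$ | 2 | 3/2 | 0 | 0 | −1 |
| $a_2$ | 2 | 2 | 1/2 | 0 | 2 |
| $\bar a_1$ | 0 | 2 | 5/2 | 0 | 2 |
| $b_2$ | 0 | 2 | 4 | 3/2 | −2 |
| $\bar b_1$ | 0 | 0 | 4 | 7/2 | −2 |
| $a_1$ | 1/2 | 0 | 4 | 4 | 1 |
| $b_1$ | 2 | 3/2 | 4 | 4 | −1 |

### C. Permuting the Constraints

A *switching network* on $r$ wires has $T\ge1$ layers, each a partition of $[r]$ into pairs called switches. A *setting* declares each switch straight or crossed. It connects output $i$ to input $\mu(i)$ for a permutation $\mu$. Beneš [21] showed that, if $r\ge2$ is a power of two, a network with $T=2\log r-1$ layers realizes every permutation.

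Let $Q$ be a strictly convex QP with cost $f(y)$ and $r$ constraints $g(y)\le0$. We define a QP $\hat Q(o)$ in the variables $x=(y,v^1,\dots,v^T)$, where $v^t\in\mathbb R^r$. With the abbreviation $v^0=g(y)$, its cost is

$$
f(y)+\frac\epsilon2\sum_{t=1}^T\left(\|v^t\|^2-\|v^0\|^2\right)+\Lambda\,\mathbf 1'(v^T-v^0). \tag{10a}
$$

Here $\epsilon>0$ is small enough to preserve strict convexity. Each switch $\{i,j\}$ of layer $t$ has two *offsets* $o^=,o^\times$ and four *links*:

$$
\begin{aligned}
v^{t-1}_i-v^t_i&\le o^=, &\qquad v^{t-1}_j-v^t_j&\le o^=,\\
v^{t-1}_j-v^t_i&\le o^\times, &\qquad v^{t-1}_i-v^t_j&\le o^\times.
\end{aligned} \tag{10b}
$$

The remaining constraints are the *outputs*

$$
v^T_i+\Gamma\,\mathbf 1'(v^T-v^0)\le0,\qquad i\in[r]. \tag{10c}
$$

The offset vector $o$ *encodes* a setting if, at each switch, the offset of the selected position is zero and the other is at least $\kappa$.

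**Lemma V.2.** Consider a finite family of feasible, strictly convex QPs with a common Hessian and constraint matrix. There are $\Lambda,\Gamma>0$ such that the following holds for all sufficiently large $\kappa$. Let $Q$ be in the family, and let $o$ encode a setting with permutation $\mu$ and set of selected links $E$.

Then every complete path of $\hat Q(o)$ from $\emptyset$ has a final segment of the form $E\cup\mathcal B_t$, where the $\mathcal B_t$ are sets of outputs and $\mu(\mathcal B_t)$ is a complete path of $Q$ from $\emptyset$. On this segment no link is violated, and output $i$ has the value $g_{\mu(i)}(y)$.

*Proof:* There are finitely many QPs, settings, and links, so every constant below can be chosen uniformly. We first delete the unselected links.

Let $e$ collect the left-hand sides of the links in $E$. Then $(y,e)$ are affine coordinates for $x$, and $\mathbf 1'e=\mathbf 1'(v^0-v^T)$. The cost is $q(y,e)-\Lambda\mathbf 1'e$, where $q$ does not depend on $\Lambda$ or $\Gamma$. When $e=0$, each $v^t$ is a permutation of $v^0$, so $q(y,0)=f(y)$. Output $i$ has the value

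$$
g_{\mu(i)}(y)-\sum_{p\text{ on the route to }i}e_p-\Gamma\,\mathbf 1'e. \tag{11}
$$

Let $f_0$ be the unconstrained minimum of $f$, let $\bar y$ be feasible for $Q$, and let $\mathbf e_p$ denote a unit vector. Choose $\Lambda$ so large that:

- $E$ is a basis with positive multipliers;
- every point $(\bar y,\mathbf e_p)$ with $p\in E$ costs less than $f_0$.

The point $(\bar y,\mathbf e_p)$ satisfies all constraints except $p$. By (3), every basis missing an element of $E$ costs less than $f_0$. On the other hand, every point with $e\le0$ costs at least as much as the basis $E$, whose cost is $f_0$. A complete path therefore reaches a basis containing $E$, and all later bases contain $E$.

Let $\mathcal A$ be the basis just before this first happens, and let $p\in E$ be the link added to it. Then $\mathcal A\supseteq E\setminus p$. Let $(y^\circ,s^\circ\mathbf e_p)$ minimize the cost with the links in $E\setminus p$ held as equalities. Since $p$ has a positive multiplier at $E$, we have $s^\circ>0$.

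This point does not depend on $\Gamma$. Choose $\Gamma$ so that $g(y^\circ)<\Gamma s^\circ\mathbf 1$. By (11), the point satisfies all outputs strictly, so it satisfies all constraints in $\mathcal A$. It costs no more than $\mathcal A$, and by (3) it is the iterate of $\mathcal A$. Hence $\mathcal A$ contains no output, and the next basis is exactly $E$.

From then on $e=0$. The cost, the outputs, and the stationarity equations in $y$ are those of $Q$, relabeled by $\mu$. This gives the stated final segment.

Finally, choose $\kappa$ above the left-hand sides of all links at all bases of the problems just considered. By induction along a path from $\emptyset$, the unselected links are never violated and never added. ∎

### D. One Parameter

Let $k$ be a power of two and $r=4k$. Number the constraints of (8) in an order allowed by Lemma V.1. Choose $0<\alpha\le\beta$ so that every positive constraint value at a basis lies in $[\alpha,\beta]$. Multiply constraint $j$ by $(\alpha/\beta)^j$, which does not change the paths, and call the result $Q$. With $\alpha_j=\alpha(\alpha/\beta)^j$, every basis of $Q$ satisfies

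$$
g_j>0\ \Longrightarrow\ g_j\ge\alpha_j\ge g_l\quad\text{for all }l>j. \tag{12}
$$

Apply Lemma V.2 to $Q$ and a Beneš network, which has $B=rT/2$ switches. Write $\hat Q(o)$ as the minimization of $\psi(x)$ subject to $h(x,o)\le0$. The function $h$ is affine, and nonincreasing in $o$. Let $x_0$ be the unconstrained minimizer, and normalize $\psi(x_0)=0$.

After enlarging $\kappa$, there is $\omega>0$ such that every $o$ encoding a setting satisfies

$$
h(x_0,o)<\omega\mathbf 1,\qquad h(\bar x,o)\le-4\omega\mathbf 1 \tag{13}
$$

for a point $\bar x$ that depends only on the setting. To see this, choose $\omega$ with $h(x_0,0)<\omega\mathbf 1$. For $\bar x$, take $e=-4\omega\mathbf 1$, $\xi=0$, and all $s^a_\ell,s^b_\ell$ so large that (11) is at most $-4\omega$. Then enlarge $\kappa$ to handle the unselected links.

The final QP contains two copies of $\hat Q$ and two decoders, which read the offsets from a scalar $\theta$. The solver may process all these constraints in any order. The copies are coupled so that the decoder that finishes last resets its own copy to the empty basis.

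Put $D=k+2B$. For $u\in\mathbb R^D$, define $\zeta_1(u)=\theta$ and $\zeta_j(u)=4u_{j-1}-3$ for $j\ge2$. Assign the indices $k+1,\dots,k+B$ to the switches of copy 1, and the last $B$ indices to those of copy 2. The switch with index $j$ receives the offsets

$$
o^==\kappa\,(u_j-\zeta_j(u)),\qquad o^\times=\kappa\,(u_j+\zeta_j(u)).
$$

This defines affine maps $o^1(u)$ and $o^2(u)$. With $c_j=8^{-j}$, consider

$$
\begin{aligned}
\min\quad&\sum_{a=1}^2\left(\psi(x^a)+\tfrac12\|u^a\|^2+\bar\Lambda\,c'u^a\right)\\
\text{s.t.}\quad&\pm\zeta_j(u^a)-u^a_j\le0,&&j\in[D],\ a=1,2,\\
&h(x^a,o^a(u^a))+\bar\Gamma\,c'(u^a-u^{3-a})\,\mathbf 1\le0,&&a=1,2.
\end{aligned} \tag{14}
$$

We call the two groups of constraints *decoder $a$* and *copy $a$*. Problem (14) is feasible for every $\theta$: take $u^1=u^2$ with $u_j=|\zeta_j(u)|+1$ and use (13).

For $\eta\in\{\pm1\}^D$, define

$$
\zeta^*_D=\eta_D,\qquad \zeta^*_j=\eta_j(\zeta^*_{j+1}+3)/4\quad(j<D),\qquad \theta_\eta=\zeta^*_1,\qquad u^*_j=|\zeta^*_j|.
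$$

Then $u^*_j\in[1/2,1]$, and $\zeta(u^*)=\zeta^*$ at $\theta=\theta_\eta$. Thus $o^1(u^*)$ and $o^2(u^*)$ encode settings, and the last $2B$ signs prescribe these settings freely. Let $E_\eta$ consist of the $2D$ decoder constraints $\eta_j\zeta_j(u^a)-u^a_j\le0$.

**Lemma V.3.** There are $\bar\Lambda,\bar\Gamma>0$ such that the following holds at every $\theta_\eta$.

1. Every optimal basis of (14) contains $E_\eta$.
2. Run the GI method with any selection of violated constraints, from any basis that does not contain $E_\eta$. Then, for some $a\in\{1,2\}$ and from some iteration on, $u^1=u^2=u^*$ and the iterations that add constraints of copy $a$ form a complete path of $\hat Q(o^a(u^*))$ from $\emptyset$.

*Proof:* All constants are again chosen uniformly over finitely many cases. Fix $\eta$, and subtract $2\bar\Lambda c'u^*$ from the cost. For one decoder, put $e_j=\eta_j\zeta_j(u)-u_j$. Then $u_1-u_1^*=-e_1$ and

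$$
u_j-u^*_j=4\eta_j(u_{j-1}-u^*_{j-1})-e_j\qquad(j\ge2).
$$

Consequently,

$$
c'(u-u^*)=-\sum_j\gamma_je_j,\qquad \gamma_j\ge8^{-j}\Big(1-\sum_{i=j+1}^D2^{j-i}\Big)>0. \tag{15}
$$

Every point that satisfies $E_\eta$ therefore has nonnegative cost.

Let $p\in E_\eta$. By symmetry, suppose that it belongs to decoder 1. The points at which $E_\eta\setminus p$ is active have $u^2=u^*$ and $u^1=u^*-td$, where $t=\gamma_pe_p$ and $d$ is a fixed vector with $c'd=1$. At these points, the constraints of the two copies read

$$
h(x^1,o^1(u^*))+tb-\bar\Gamma t\mathbf 1\le0,\qquad h(x^2,o^2(u^*))+\bar\Gamma t\mathbf 1\le0, \tag{16}
$$

where $b$ depends only on $\eta$ and $p$. The cost is $-\bar\Lambda t$ plus a nonnegative term independent of $\bar\Lambda$.

The decoder constraints outside $E_\eta$ hold strictly at $t=0$. Choose $\bar\Gamma\ge2\|b\|_\infty$ so large that they also hold at $t=4\omega/\bar\Gamma$. For this $t$, the points $\bar x$ of (13) give a point that satisfies every constraint except $p$. Choose $\bar\Lambda$ so large that its cost is below $-2\omega\bar\Lambda/\bar\Gamma$. By (3),

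$$
\text{every basis that misses }p\text{ costs less than }-2\omega\bar\Lambda/\bar\Gamma. \tag{17}
$$

This proves the first statement. It also shows that the solver reaches a basis containing $E_\eta$ and never drops an element of $E_\eta$ afterward.

Let $\mathcal A$ be the basis just before this first happens, and let $p$ be the constraint added, say in decoder 1. Then $\mathcal A\supseteq E_\eta\setminus p$. Its cost is at least $-\bar\Lambda t$, so (17) gives $t>2\omega/\bar\Gamma$. By (13) and (16), all constraints of copy 1 have values below $\omega-\bar\Gamma t/2<0$ at $x^1=x_0$.

Replacing $x^1$ by $x_0$ thus preserves the constraints in $\mathcal A$ and does not raise the cost. By (3), $x^1=x_0$. Hence neither $\mathcal A$ nor the next basis contains a constraint of copy 1.

From then on $E_\eta$ stays in the working set, so $u^1=u^2=u^*$ and the optimality systems of the two copies are independent. An iteration that adds a constraint of one copy changes neither the variables nor the multipliers of the other, and so drops none of its constraints. The iterations of copy 1 therefore form the required path. ∎

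**Theorem V.4.** For every power of two $k$, problem (14) with $\Theta=[-1,1]$ is a feasible, strictly convex QP with one parameter and

$$
m=64k\log k+108k
$$

constraints, on which every static rule has $N_{\max}\ge2^k=2^{\Omega(m/\log m)}$.

*Proof:* There are $2(2rT+r)+4D$ constraints, with $r=4k$, $T=2\log k+3$, and $D=k+rT$. This gives the stated $m$.

Fix a static rule. In each copy, connect the inputs $j=1,\dots,r$ in turn. Connect input $j$ to the unused output $i$ with the largest $\varphi_i(\alpha_j)$, breaking ties by smallest index. Choose $\eta$ so that it encodes these two permutations. Its first $k$ signs are arbitrary.

By Lemmas V.3 and V.2, the run at $\theta_\eta$ contains, in one copy, a complete path of $Q$ from $\emptyset$. Suppose that constraints $j<l$ of $Q$ are both violated on this path, and are connected to outputs $i$ and $i'$. By (12) and the choice of $i$,

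$$
\varphi_{i'}(g_l)\le\varphi_{i'}(\alpha_j)\le\varphi_i(\alpha_j)\le\varphi_i(g_j).
$$

If equality holds throughout, then $i<i'$. The rule therefore does not select $i'$. The path of $Q$ always adds the first violated constraint, and Lemma V.1 applies. ∎

### E. Partial Enumeration and Warm Starts

The $k$ unused signs extend the bound to controllers with stored data. Consider a controller that splits $[-1,1]$ into at most $S$ intervals, each with its own static rule, and stores at most $S$ sets of constraints. If a stored set is an optimal basis at $\theta$, the controller returns the explicit solution, as in [2, Sec. V-D]. Otherwise it runs the GI method from $\emptyset$ or from any stored set that is a basis.

**Corollary V.5.** If $S\le2^{k-1}$, every such controller takes at least $2^k$ iterations on problem (14) for some $\theta\in[-1,1]$.

*Proof:* Put $\zeta_1=\theta$ and $\zeta_{j+1}=4|\zeta_j|-3$. For each prefix $(\eta_1,\dots,\eta_k)$, the conditions $\eta_j\zeta_j\in[1/2,1]$, $j\le k$, define an interval that contains all $\theta_\eta$ with this prefix. These $2^k$ intervals are disjoint, and at most $S-1$ of them meet more than one interval of the controller.

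A linearly independent set has at most $2D$ decoder constraints, so it contains $E_\eta$ for at most one $\eta$. The stored sets thus rule out at most $S$ further prefixes.

Some prefix remains. On its interval the controller uses one static rule. At each of its points $\theta_\eta$, no stored basis contains $E_\eta$, so none is optimal by Lemma V.3. The proof of Theorem V.4 applies with this prefix. ∎

### F. Many Parameters

The logarithmic loss in Theorem V.4 is the depth of the network. When the whole right-hand side is free, constant depth is enough, because the parameters can assign the levels in (8) directly.

We use the existence of expander graphs [22, Sec. 8]. There are constants $\Delta$ and $\chi>0$ such that, for every square $\nu$, some graph on $\nu$ vertices has maximum degree at most $\Delta$ and has at least $\chi s$ edges leaving each set of $s\le\nu/2$ vertices.

**Theorem V.6.** For every sufficiently large $m$, there is a feasible problem (2) with $m$ constraints and $m$ parameters on which the first-violated rule has $N_{\max}=2^{\Omega(m)}$ under every ordering.

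*Proof:* Take such a graph with $\nu$ even and large, and put $k=\lfloor\chi\nu/(8\Delta)\rfloor$. Take $\delta$ from Lemma V.1.

We build a QP with Hessian $\delta I$. It has a variable $\xi$ and, for each ordered pair $(u,v)$ of adjacent vertices, two further variables. One carries a hinge of type $a$ and the other a hinge of type $b$, and each has its sign constraint. The linear cost and the constant terms of the constraints are left free. Assign the two sign constraints to $u$ and the two hinges to $v$.

Each vertex receives at most $4\Delta$ constraints. Pad these blocks with constraints $0\le1$ to a common power of two, and place a Beneš network on each block. Together these form a switching network of constant depth, so (10) has $O(\nu)$ constraints. Mark one output in each block.

Given an ordering, split the vertices into an early half and a late half according to the positions of their marked outputs. At least $\chi\nu/2$ edges join the halves. A greedy choice among them gives at least $\chi\nu/(4\Delta)\ge2k$ disjoint edges. Keep $2k$ of them, sort them by their late endpoints, and give them the roles $a_1,b_1,\dots,a_k,b_k$.

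On each kept edge, use the variable of the required type whose sign constraint is at the early endpoint. Give these variables and $\xi$ the data of (8). Give every other variable zero linear cost, and give its constraints right-hand sides so large that they are never violated on a path from $\emptyset$. The $4k$ constraints in use lie in distinct blocks, so each can be routed to the marked output of its block.

The orderings give finitely many QPs with common matrices, so Lemma V.2 applies with common constants. In each case the outputs carrying the sign constraints come first, followed by those carrying $a_1,b_1,\dots,a_k,b_k$. Lemma V.1 gives at least $2^k$ iterations.

Translate the variables to remove the linear cost, and let $\theta$ be the right-hand side. Let $\Theta$ be the convex hull of the finitely many values used. The QP is feasible on $\Theta$ by convexity. Padding with trivial constraints covers all large $m$. ∎

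**Corollary V.7.** The estimates (1) hold. The middle one also holds if the minimum over orderings is replaced by the minimum over static rules.

*Proof:* Proposition III.1 gives the first estimate. Theorems IV.4 and V.4 give the second, for both classes of rules, after padding with trivial constraints and unused parameters. Theorem V.6 and the bound $N_{\max}\le2^m$ give the third. ∎

## VI. Conclusion

This paper has determined, up to constant factors in the exponent, what the best offline ordering of the constraints can guarantee for the GI method on feasible, strictly convex QPs in three regimes. The guarantee is linear without parameters, $2^{\Theta(m/\log m)}$ with a fixed positive number of them, and $2^{\Theta(m)}$ with a free right-hand side. In the middle regime, a random ordering already has the optimal order of growth in the exponent, and neither row scaling nor any other static rule improves it.

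Two questions are left open. One is the dependence of $C(m,n_\theta)$ on $n_\theta$ when it grows more slowly than $m$. The other is what tuning can achieve for rules whose scores depend on the working set, such as steepest-edge rules, which the lower bounds above do not cover.
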